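# The Exact Asymptotic Capacity of Oblique Trees, with an Application to Best-scored Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error analysis of the two-stage best-scored random forest of Hang, Chen and Suykens rests on a capacity estimate: trees with $p$ splits in $\mathbb R^d$ are asserted to have VC dimension at most $dp+2$. We determine the best estimate that can take its place when the splits are arbitrary hyperplanes. For every fixed $d\ge 7$, the VC dimension is
$$\big(\lfloor (d-1)/2\rfloor+o(1)\big)\,p\log_2p ,$$
and so is the pseudo-dimension of regression trees with constant or linear leaves. Earlier bounds differed by a factor of about eight. For a prescribed tree shape, $p\log_2p$ is replaced by the information content of that shape under purely random growth, up to an additive $O(p\log\log p)$. This gives the capacity of the shapes of $k$ best-scored candidates. Finally, for $d\ge8$, intersections of $p$ half-spaces have VC dimension $(\lfloor d/2\rfloor-1+o(1))\,p\log_2p$.

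## 1 Introduction

Regression on very large data sets is often made tractable by cutting the feature space into many cells and fitting a simple model in each. The two-stage best-scored random forest of Hang et al. (2019) follows this plan. It grows random candidate trees, keeps the best one in each region, and averages over repetitions. In its experiments the number of splits is proportional to the sample size, and oblique splits are used on the largest data set. It is therefore important to know how many labels a tree can fit per split.

Section 4.2 of that paper answers this with the bound $dp+2$ on the VC dimension. The proof is phrased for arbitrary hyperplanes. However, it only exhibits one configuration that is not shattered, whereas an upper bound must treat all configurations.

Earlier work on this question is of two kinds. *Counting arguments* multiply the numbers of choices at the individual splits. They give $O(dp\log p)$ for unions of $p$ half-spaces (Blumer et al., 1989) and $O(p\log(pd))$ for axis-parallel trees (Leboeuf et al., 2020). For oblique trees they give $(d+o(1))\,p\log_2p$. *Geometric constructions* work from the other side. Building on Pach and Tardos (2013) and Kupavskii et al. (2016), Csikós et al. (2019) showed that unions of $p$ half-spaces shatter $\Omega(dp\log p)$ points when $d\ge4$, with a coefficient of roughly $d/8$. Such a union is computed by a tree with $p$ splits, so their theorem already excludes a linear bound. To our knowledge, the leading constant has not been determined in any dimension $d\ge4$, either for trees or for unions.

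We show that neither side was sharp, and we close the gap in all but a few dimensions.

*(i)* We construct sets on which an oblique tree fits $(\lfloor (d-1)/2\rfloor-o(1))\log_2p$ arbitrary labels per split, for every $d\ge7$. This is the main contribution. The set is explicit, and the tree for a given labelling is produced by a random process.

*(ii)* We prove a matching upper bound, valid in every dimension and for linear leaf models. Its coefficient is less than half of the one given by counting.

*(iii)* We resolve both bounds by tree shape. The shapes of large capacity turn out to be exactly those that purely random growth rarely produces.

Section 2 introduces the tree classes, and Section 3 states the results. Section 4 reduces them to combinatorial propositions, and Section 5 describes the construction. All proofs are collected in Section 6. Section 7 concludes.

## 2 Establishment of the Tree Classes

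### 2.1 Notations

We write $\log$ for the logarithm to base $2$, $\ln$ for the natural logarithm, and $[b]=\{1,\dots,b\}$. The dimension $d$ is fixed, constants may depend on it, and
$$r_d:=\lfloor (d-1)/2\rfloor .$$
The VC dimension of a class of sets is the largest size of a shattered set. The convention of Hang et al. (2019) is larger by one. The pseudo-dimension $\operatorname{Pdim}(\mathcal F)$ of a function class is the VC dimension of the sets $\{(x,y):f(x)\ge y\}$, $f\in\mathcal F$.

### 2.2 Oblique Trees

A *shape* $S$ with $p$ splits is an ordered binary tree with $p$ internal nodes, each having two children. An *oblique tree* assigns a half-space to each internal node and routes points accordingly. This partitions $\mathbb R^d$ into $p+1$ cells, some of which may be empty.

For a nonempty family $\mathcal S$ of shapes with $p$ splits, let $\mathcal B(\mathcal S)$ consist of all unions of cells of an oblique tree with shape in $\mathcal S$. Let $\mathcal F(\mathcal S)$ consist of all functions that are affine on each cell of such a tree. When $\mathcal S$ contains every shape, we write $\mathcal B_p$ and $\mathcal F_p$. The pseudo-dimension for constant leaves lies between $\operatorname{VC}(\mathcal B(\mathcal S))$ and $\operatorname{Pdim}(\mathcal F(\mathcal S))$.

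### 2.3 Purely Random Shapes

For an internal node $\nu$, let $|S_\nu|$ be the number of internal nodes in the subtree rooted at $\nu$. Put
$$H(S):=\sum_\nu\log|S_\nu|,\qquad H(\mathcal S):=\max_{S\in\mathcal S}H(S).$$
A purely random tree grows by splitting a uniformly chosen leaf $p$ times. There are $p!$ equally likely histories. By the hook formula for trees (Knuth, 1998), $p!/\prod_\nu|S_\nu|$ of them end in $S$. Hence
$$\mathrm P(\text{the shape is }S)=2^{-H(S)}.\tag{1}$$
In particular $H(S)\le\log p!$, with equality when the internal nodes form a path.

## 3 Main Results and Statements

### 3.1 Capacity of Trees with $p$ Splits

**Theorem 1.** *Let $d\ge7$. As $p\to\infty$, both $\operatorname{VC}(\mathcal B_p)$ and $\operatorname{Pdim}(\mathcal F_p)$ equal $(r_d+o(1))\,p\log p$.*

### 3.2 Capacity of Prescribed Shapes

**Theorem 2.** *Let $d\ge7$ and $\eta\in(0,1)$. There is a constant $C$ such that, for all large $p$ and every family $\mathcal S$ of shapes with $p$ splits,*
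$$(r_d-\eta)H(\mathcal S)-Cp\log\log p\le\operatorname{VC}(\mathcal B(\mathcal S))\le\operatorname{Pdim}(\mathcal F(\mathcal S))\le r_dH(\mathcal S)+Cp\log\log p .$$
*The upper bound holds for every $d\ge1$.*

**Corollary 3.** *Let $d\ge7$ and $\eta\in(0,1)$. Let $\mathcal S$ consist of the shapes of $k$ independent purely random trees with $p$ splits, and put $L=\min\{\log k,\,p\log p\}$. For all large $p$ and every $k\ge1$, with probability at least $1-2e^{-p}$,*
$$\big|\operatorname{VC}(\mathcal B(\mathcal S))-r_dL\big|\le\eta L+Cp\log\log p ,$$
*where $C$ depends only on $d$ and $\eta$.*

### 3.3 Capacity of a Single Cell

**Theorem 4.** *Let $d\ge8$. The class of intersections of $p$ half-spaces in $\mathbb R^d$ has VC dimension $(\lfloor d/2\rfloor-1+o(1))\,p\log p$. The same holds for unions.*

### 3.4 Comments and Discussions

First, Theorem 1 shows that the capacity lemma of Hang et al. (2019), read for arbitrary hyperplanes, can be repaired to $(r_d+o(1))\,p\log p$ and no further. Their learning rates are stated for axis-parallel cells, and our lower bound does not contradict them. Corollary 3 keeps the random shapes but leaves the cuts free, as their capacity argument does. It shows that a constant fraction of the worst-case capacity is reached only with $p^{\Omega(p)}$ candidates.

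Second, the parity of the dimension matters. For even $d\ge8$, a whole tree has asymptotically the same capacity as one convex cell with $p$ facets. For odd $d\ge9$, the tree shatters about $p\log p$ more points.

Third, several ingredients are borrowed. Boxes of equal volume defined by digit prefixes, and their conversion into points and half-spaces, come from Pach and Tardos (2013), Kupavskii et al. (2016) and Csikós et al. (2019). Giving a test $\ln2$ expected hits is the familiar tuning of Bloom filters and group testing (Bloom, 1970; Aldridge et al., 2019). Lemma 11 is in the spirit of soft covering (Wyner, 1975). The weights in Lemma 9 discretize a Doob transform, and their staggered timing resembles spatial coupling (Kudekar et al., 2011). What is new is a system of boxes in a fixed dimension in which these devices lose nothing to first order, for every labelling.

## 4 Capacity Analysis

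### 4.1 Bounding the Capacity from Above

A *trace* of a finite set is its intersection with a half-space. We use the following theorem of Clarkson and Shor (1989). For fixed $D$ and all $j\ge1$, a set of $N$ points in $\mathbb R^D$ has
$$O\big(N^{\lfloor D/2\rfloor}j^{\lceil D/2\rceil}\big)\quad\text{traces of size at most }j.\tag{2}$$

Call a partition into nonempty blocks *peelable* if the blocks can be ordered as $C_1,\dots,C_q$ so that each $C_i$ is a trace of $C_i\cup\dots\cup C_q$. Partitions are always counted as unordered objects.

**Proposition 5.** *A set of $N$ points in $\mathbb R^d$ has at most $q^{r_dq}(2N/q)^{Cq}$ peelable partitions into $q\le N$ blocks, where $C$ depends only on $d$.*

**Proposition 6.** *On a set of $N\le p\log^2p$ points, the oblique trees with shape in $\mathcal S$ induce at most $2^{r_dH(\mathcal S)+O(p\log\log p)}$ partitions.*

### 4.2 Bounding the Capacity from Below

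Let $\mathcal T$ be a finite family of axis-parallel boxes in $\mathbb R^{r+1}$, with sides closed on the left and open on the right. Coordinate $0$ is called *time*, and coordinates $1,\dots,r$ are called *space*.

A *query* selects the boxes that satisfy given upper bounds on some left endpoints and given lower bounds on some right endpoints. For example, "$T$ contains the point $x$" and "$T$ contains the box $T_0$" are queries. A query is *one-sided* if it does not involve the right endpoint in time.

**Proposition 7.** *Let $r\ge3$ and $\eta>0$. For all large $p$ there is a family $\mathcal T$ of at least $(r-\eta)\,p\log p$ boxes in $\mathbb R^{r+1}$ such that every $\mathcal T_+\subset\mathcal T$ has the following two properties.*

*(a) $\mathcal T_+$ is the union of the selections of at most $p$ queries.*

*(b) There is a list of at most $p$ one-sided queries, each carrying a sign, that together select every box. The first query selecting $T$ has sign $+$ exactly when $T\in\mathcal T_+$.*

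**Lemma 8.** *A finite family of boxes in $\mathbb R^{r+1}$ can be mapped into $\mathbb R^{2r+2}$ so that every query is represented by a half-space $\{\sum_ic_ix_i\le1\}$ with all $c_i>0$. For one-sided queries, $\mathbb R^{2r+1}$ suffices.*

## 5 Architecture Analysis

This section gives the construction behind Proposition 7. The idea is as follows. We throw about $p$ random points into a system of boxes of volume $(\ln2)/p$. Each box is then hit with probability $1/2$, so prescribing whether it is hit costs one bit. Each point can pay about $r\log p$ bits through its choice of space coordinates. The construction spreads the cost evenly over all points and all their digits, whatever the prescription is.

### 5.1 Construction of the Boxes

Fix $r\ge3$ and $\varepsilon\in(0,1/10)$, and let $m$ be a large integer. Put
$$b=2^m,\qquad b'=\lceil(1+\varepsilon)b\rceil,\qquad h=m^6,\qquad M=\lfloor(1-\varepsilon)h\ln b\rfloor,\qquad I=m^9,$$
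$$\mathcal Y=(\mathbb Z/h\mathbb Z)^{2m+1},\qquad\mathcal A=\{0,\dots,m-1\},\qquad\mathcal Z=\mathcal Y\times\mathcal A .$$
Note that $M\le m^7$. A quantity is *negligible* if it is $O(e^{-c\sqrt m})$ for some $c>0$, with constants depending only on $r$ and $\varepsilon$. Multiplication by a polynomial in $m$ preserves negligibility.

Assign distinct nonzero vectors $\xi_e\in\{0,1\}^{2m+1}$ to the pairs $e\in[b]^2$. Call $(y,z)\in\mathcal Y\times\mathcal Z$ *$e$-marked* if $\langle\xi_e,y-\bar z\rangle=0$, where $\bar z$ is the $\mathcal Y$-component of $z$. For fixed $z$ and uniform $y$, these events have probability $1/h$. They are also pairwise independent, since two distinct vectors have a coordinate in which one equals $1$ and the other $0$.

We describe points of $[0,1)^{r+1}$ by mixed-radix digits, most significant first:
$$x_0:\ t_I\cdots t_1,\qquad\qquad x_j:\ \underbrace{z_M\cdots z_1}_{Z\text{-part}}\ \ \underbrace{y_1a_1\cdots y_Ma_M}_{Y\text{-part}}\ \ \underbrace{v_1\cdots v_I}_{V\text{-part}}\quad(j\in[r]).$$
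Here $t_i,v_i\in[b']$, $y_s\in\mathcal Y$, $a_s\in\mathcal A$ and $z_s\in\mathcal Z$. Each space coordinate has its own digits, and space indices are read cyclically. Fixing a prefix in each coordinate defines a box.

The boxes come in $r$ *phases*. Within phase $j$, the symbols $v_i$ refer to $x_j$, the symbols $y_s,a_s$ to $x_{j+1}$, and the symbols $z_s$ to $x_{j+2}$. These three coordinates are distinct because $r\ge3$. A *test* of phase $j$, *stage* $i\in[I]$ and *layer* $s\in[M]$ is a box that fixes exactly the following digits.

| Coordinate | Fixed digits |
|---|---|
| $x_0$ | $t_I\cdots t_i$ |
| $x_j$ | $Z$-part, $Y$-part, $v_1\cdots v_i$ |
| $x_{j+1}$ | $Z$-part, $y_1a_1\cdots y_{s-1}a_{s-1}y_s$ |
| $x_{j+2}$ | $z_M\cdots z_s$ |

We require that $e=(t_i,v_i)$ lies in $[b]^2$ and that $(y_s,z_s)$ is $e$-marked. Let $\mathcal T$ be the family of all tests.

Every test has volume $\mu=b'^{-(I+1)}|\mathcal Z|^{-4M}|\mathcal Y|^{-1}$, so no test contains another. Put $P=(\ln2)/\mu$. Then, for large $m$,
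$$\log P=m^{10}+O(m^9),\qquad|\mathcal T|=\frac{rIM}{h\mu}\Big(\frac b{b'}\Big)^2\ge(1-4\varepsilon)\,rP\log P .\tag{3}$$

Within phase $j$ we use three more names.

- The *address* of a point is $\omega=(y_s,a_s,z_s)_{s\le M}$.
- Its *clock* is $a=(a_1,\dots,a_M)$.
- Its *core* $c$ at stage $i$ consists of $t_{>i}$, $v_{<i}$, the $Z$- and $Y$-parts of $x_j$, and the $Z$-part of $x_{j+1}$.

Thus a test of stage $i$ and layer $s$ is specified by $(c,e,y_{\le s},a_{<s},z_{\ge s})$.

### 5.2 Four Auxiliary Results

Let $\psi(w)=w\ln w-w+1$. Then $\psi(0)=1$ and $0\le\psi(w)\le(w-1)^2$. The first lemma shows that forcing a hit costs asymptotically no more than forbidding one.

**Lemma 9.** *There are numbers $\rho_0,\dots,\rho_{m-1}\in[1,m^{3/2}]$ with the following property. Suppose that in epoch $a\in\mathcal A$ a test receives a Poisson number of hits with conditional mean $W_a(\ln2)/m$. Here $W_a=\rho_a$ if it has not been hit in an earlier epoch, and $W_a=1$ otherwise. Then the test is never hit with probability at most $2^{-\sqrt m}$, and*
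$$\mathbb E\,\frac1m\sum_a\psi(W_a)\le1+o(1).$$

The second lemma lets us prescribe weights on marked pairs without disturbing either marginal. Put $\delta=10m^{-4}$.

**Lemma 10.** *Fix $e$. Any assignment of weights in $[0,m^2]$ to the $e$-marked pairs extends to a function $w:\mathcal Y\times\mathcal Z\to[0,m^2]$ that has mean $1$ in each variable separately and satisfies $|w-1|\le\delta$ on unmarked pairs.*

The third lemma shows that $b$ tilted address distributions average to a nearly uniform one, provided each costs somewhat less than $\ln b$.

**Lemma 11.** *Let $\omega$ be a uniform address, and let $E\subset[b]^2$ have $b$ elements. For $e\in E$ and $s\in[M]$, let $w_{e,s}$ be a $[0,m^2]$-valued function of $(y_{\le s},a_{\le s},z_{\ge s})$. Suppose that $|w_{e,s}-1|\le\delta$ unless $(y_s,z_s)$ is $e$-marked. Suppose also that, for all values of the other digits,*
$$\mathbb E_{y_s,a_s}\,w_{e,s}=1,\qquad\mathbb E_{y_s,a_s}\,\psi(w_{e,s})\le(1+\varepsilon/3)/h .\tag{4}$$
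*Put $F=b^{-1}\sum_{e\in E}\prod_sw_{e,s}$. Then $\mathbb E\,(|F-1|-\varepsilon^2)_+$ is negligible.*

The last lemma uses the $b'-b$ untested digit values to turn approximate uniformity into exact uniformity.

**Lemma 12.** *Let $f$ be a nonnegative $b\times b$ matrix. Let $\Delta$ be the sum of $(|F-1|-\varepsilon^2)_+$ over its $2b$ row and column averages $F$. There is a doubly stochastic $b'\times b'$ matrix $\Pi$ with*
$$\sum_{e\in[b]^2}|\Pi(e)-f(e)/b'|\le3\Delta .$$

### 5.3 Algorithm Construction

Fix $\mathcal T_+\subset\mathcal T$. Call its members positive and the other tests negative. Draw a Poisson number of points with mean $P$, with all digits outside the $V$-parts independent and uniform.

Phase $j$ fills in the $V$-part of $x_j$. No other phase reads these digits, so the phases can be run separately. Each phase goes through the clock values $a$ in lexicographic order and performs the following steps for each value.

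**Step 1: weights.** The clock values compatible with a test of layer $s$ are consecutive. They fall into $m$ *epochs* according to $a_s$. At the start of an epoch, the test receives a weight that stays fixed throughout that epoch:

- $0$ if it is negative;
- $\rho_{a_s}$ if it is positive and has not yet been *hit* in the sense of Step 3;
- $1$ if it is positive and has been hit.

For each stage and each $(c,e,y_{<s},z_{>s})$, extend these weights to all $(y_s,z_s)$ by Lemma 10, once per epoch. This defines $w_{c,e,s}(y_{\le s},a_{\le s},z_{\ge s})$. Put
$$f_{c,e}(\omega)=\prod_{s=1}^Mw_{c,e,s},$$
and let $\Pi_{c,\omega}$ be the matrix that Lemma 12 assigns to $(f_{c,e}(\omega))_{e\in[b]^2}$.

**Step 2: digits.** For each point with clock $a$, and for $i=1,\dots,I$ in turn, draw $v_i$ from row $t_i$ of $\Pi_{c,\omega}$. Here $c$ is the point's core at stage $i$. The *actual outcome* of stage $i$ is $(c,e,\omega)$ if $e=(t_i,v_i)\in[b]^2$, and is "idle" otherwise.

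**Step 3: hits.** Take as reference measure the uniform law on all $(c,e,\omega)$ with $e\in[b']^2$ and clock $a$. The *ideal law* of stage $i$ has density $f_{c,e}(\omega)$ on $\{e\in[b]^2\}$ and puts its remaining mass on "idle".

For each point, draw an *ideal outcome* from its actual outcome by a maximal coupling of the two laws. Both laws are taken conditionally on the clock and on what happened at earlier clock values. A test is *hit* when an ideal outcome of its phase and stage lies in it. Different points use independent randomness.

At the end, discard every point whose actual and ideal outcomes differ in some phase and stage.

## 6 Proof

**Proof of Proposition 5.** Write $r=r_d$ and consider the following random procedure. It keeps a remainder $R$, initially the whole set $X$. It repeatedly offers the first nonempty trace $A$ of $R$, in a fixed ordering of subsets, that has not been offered before. The offer is accepted with probability
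$$\theta(A)=\tfrac12\,qN^{-(r+1)}|A|^{-(d+3)}\le\tfrac12,$$
in which case $A$ is removed from $R$. The procedure stops when nothing can be offered.

Fix a peelable partition with $q$ blocks, and consider the run that accepts exactly its blocks. While $R\ne\emptyset$, the earliest remaining block in the peeling order is a trace of $R$ and has not yet been offered. So this run outputs the partition.

Let $\tau(x)$ be the index of the acceptance that removes $x$ in this run. Every offered set has the form $\{x:\varphi(x)>0,\ \tau(x)\ge t\}$ with $\varphi$ affine and nonzero on $X$. After rescaling, there is one number $Q$ with $1<|\varphi|<Q$ on $X$ for all these $\varphi$. The offered set then equals $\{x:\varphi(x)>Q^{t-\tau(x)}\}$. This is a trace of the lifted set $\{(x,Q^{-\tau(x)}):x\in X\}\subset\mathbb R^{d+1}$.

Since $\lfloor(d+1)/2\rfloor=r+1$, (2) shows that $O(N^{r+1}j^{d+1})$ offered sets have size $j$. Hence $\theta$ sums to $O(q)$ over all offers. By $1-\theta\ge e^{-2\theta}$ and the arithmetic-geometric mean inequality, the run has probability at least
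$$e^{-O(q)}\Big(\frac q{2N^{r+1}}\Big)^q\Big(\frac Nq\Big)^{-(d+3)q}\ge q^{-rq}(2N/q)^{-Cq}.$$
Different partitions give disjoint events, which proves the bound. ∎

**Proof of Proposition 6.** We use heavy paths (Sleator and Tarjan, 1983). At each internal node, call the child with more leaves *heavy* and the other *light*, breaking ties arbitrarily. Following heavy children divides the internal nodes into maximal paths $\gamma$ with $\ell_\gamma$ nodes, where $\sum\ell_\gamma=p$.

A root-to-leaf route meets at most $J=1+\log(p+1)$ of these paths. If $p_\gamma$ denotes $|S_\nu|$ at the top node of $\gamma$, it follows that $\sum p_\gamma\le Jp$. Moreover $\sum\log\ell_\gamma!\le H(S)\le\sum\ell_\gamma\log p_\gamma$, and concavity gives $\sum\ell_\gamma\log(p_\gamma/\ell_\gamma)\le p\log J$. Thus
$$H(S)=\sum_\gamma\ell_\gamma\log\ell_\gamma+O(p\log\log p).\tag{5}$$

Now partition the point set at random, recursively. With probability $1/2$, declare the current set a cell. Otherwise choose $q\ge1$ with probability $2^{-q}$, choose a uniform peelable partition into $q$ blocks, and recurse on each block. Abort if there is no such partition.

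Fix an oblique tree of shape $S\in\mathcal S$. A path $\gamma$ reached by $N_\gamma\ge1$ points induces a peelable partition of them into $q_\gamma\le\ell_\gamma+1$ blocks. Each block is either a cell or the set of points reaching another path. By Proposition 5, the random procedure reproduces the tree's partition with probability at least $2^{-K}$, where
$$K=r_d\sum q_\gamma\log q_\gamma+C\sum q_\gamma\log(2N_\gamma/q_\gamma)+O(p).$$
By (5), the first sum is at most $H(S)+O(p\log\log p)$. Since $\sum q_\gamma\le2p$ and $\sum N_\gamma\le JN$, concavity bounds the second sum by $2p\log(1+JN/p)=O(p\log\log p)$. The probabilities of distinct partitions sum to at most one, and the claim follows. ∎

**Proof of Lemma 8.** List the left endpoints and the negated right endpoints of each box. In the one-sided case, omit the right endpoint in time. This gives $D=2r+2$ or $D=2r+1$ numbers. Replace each by its integer rank $n_i$ among the values occurring in that position.

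A query becomes a system of inequalities $n_i\le q_i$, $i\in[D]$, with integers $q_i$, where a large $q_i$ represents an absent condition. Map the box to $((D+1)^{n_i})_{i\le D}$. The system holds exactly when $\sum_i(D+1)^{n_i-q_i}\le D$. ∎

**Proof of Lemma 9.** For $\zeta\in[0,1)$ put $u(\zeta)=2^{1-\zeta}-1$ and $\rho(\zeta)=1+1/u(\zeta)$. Then $u'=-(\ln2)(1+u)=-(\ln2)\rho u$ and $u\psi(\rho)=(1+u)\ln(1+1/u)-1$. Therefore
$$\int_0^1u\,\psi(\rho)\,d\zeta=\frac1{\ln2}\int_0^1\ln(1+1/u)\,du-1=1 .$$

For $a\le m-2$, let $\rho_a$ be the average of $\rho$ over $[a/m,(a+1)/m]$. It is at most $2m$. Put $\rho_{m-1}=m^{3/2}$. The last epoch alone gives the bound $2^{-\sqrt m}$.

The probability of no hit before epoch $a$ is $u(a/m)$. So the expectation in the lemma equals $m^{-1}\sum_au(a/m)\psi(\rho_a)$. The last term is $O(m^{-1/2}\ln m)$. By convexity of $\psi$, the other terms sum to at most
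$$\int_0^{1-1/m}u(\lfloor m\zeta\rfloor/m)\,\psi(\rho(\zeta))\,d\zeta .$$
On this range $u(\lfloor m\zeta\rfloor/m)\le3u(\zeta)$. By dominated convergence, the integral tends to $1$. ∎

**Proof of Lemma 10.** Put $\kappa(y)=\langle\xi_e,y\rangle$ and $\kappa(z)=\langle\xi_e,\bar z\rangle$, so that the marked pairs are those with $\kappa(y)=\kappa(z)$. Let $g$ be the prescribed weight minus $1$ on marked pairs, and $0$ elsewhere.

Put $A(y)=\mathbb E_zg$ and $A'(z)=\mathbb E_yg$. Both are bounded in absolute value by $m^2/h=m^{-4}$. Because of the support of $g$, they have the same average $\bar A_\kappa$ on each level set of $\kappa$. Let $\bar A$ be their overall average, and define
$$\alpha(y)=\frac h{h-1}\big(A(y)-\bar A_{\kappa(y)}\big)+\frac h{h-2}\big(\bar A_{\kappa(y)}-\bar A\big)+\frac h{2(h-1)}\bar A .$$
Define $\beta(z)$ in the same way from $A'$, and let $\bar\beta_\kappa$ be its level-set averages. Then
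$$\mathbb E_z\big[\mathbf 1_{\{\kappa(z)\ne\kappa(y)\}}(\alpha(y)+\beta(z))\big]=(1-1/h)\,\alpha(y)+\mathbb E\beta-\bar\beta_{\kappa(y)}/h=A(y).$$
The symmetric identity holds in the other variable. Hence
$$w=1+g-\mathbf 1_{\{\kappa(y)\ne\kappa(z)\}}\,(\alpha+\beta)$$
has both means equal to $1$. Finally, $|\alpha|+|\beta|\le9m^{-4}h/(h-2)\le\delta$. ∎

**Proof of Lemma 11.** Let $\mathcal G_s$ be generated by all the $z$-digits and by $y_{\le s},a_{\le s}$. Each $f_{e,s}=\prod_{s'\le s}w_{e,s'}$ is a nonnegative martingale starting at $1$.

*Truncation.* Put $\theta=m^{-1/2}$. For $w\in[0,m^2]$,
$$w^{1+\theta}-1-(1+\theta)(w-1)\le\theta(1+\theta)\,m^{2\theta}\,\psi(w).$$
Indeed, both sides and their first derivatives vanish at $1$, and the second derivatives are ordered in the same way. Since $(1+\theta)m^{2\theta}\to1$, (4) gives for large $m$
$$\mathbb Ef_{e,M}^{1+\theta}\le\big(1+\theta(1+\varepsilon/2)/h\big)^M\le b^{\theta(1-\varepsilon/2)}.$$

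Let $\tau_e$ be the first $s$ with $f_{e,s}>\Lambda:=b^{1-\varepsilon/4}$. Optional stopping for $f_{e,s}$ and for the submartingale $f_{e,s}^{1+\theta}$ yields
$$\mathbb E|f_{e,M}-f_{e,M\wedge\tau_e}|\le2\,\mathbb E\big[f_{e,\tau_e}\mathbf 1_{\{\tau_e\le M\}}\big]\le2\Lambda^{-\theta}\,\mathbb Ef_{e,M}^{1+\theta}\le2b^{-\theta\varepsilon/4}.$$
This is negligible. It therefore suffices to prove the claim for $F_M$, where $F_s=b^{-1}\sum_ef_{e,s\wedge\tau_e}$.

*Small increments.* Let $\sigma$ be the first $s$ with $|F_s-1|>\varepsilon^2$. The variables $X_s=(F_s-F_{s-1})\mathbf 1_{\{\sigma\ge s\}}$ are martingale differences. Since $F_{s-1}\le2$ on $\{\sigma\ge s\}$, we have $|X_s|\le2\delta+m^2G_s$, where
$$G_s=\mathbf 1_{\{\sigma\ge s\}}\,\frac1b\sum_{e:\ \tau_e\ge s}f_{e,s-1}\,\mathbf 1_{\{(y_s,z_s)\text{ is }e\text{-marked}\}}\le2 .$$
Given $\mathcal G_{s-1}$, the mean of $G_s$ is at most $2/h$. By pairwise independence, its variance is at most $2\Lambda/(hb)$. Chebyshev's inequality gives $\mathrm P(G_s>3/h)\le2h\Lambda/b$, which is negligible. Outside this event, $|X_s|\le23m^{-4}$.

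*Concentration.* Let $X_s'$ be $X_s\mathbf 1_{\{G_s\le3/h\}}$ minus its conditional mean given $\mathcal G_{s-1}$. Then $|X_s'|\le46m^{-4}$. Since $|X_s|\le3m^2$ always, $\sum_s\mathbb E|X_s-X_s'|$ is negligible. As $M\le m^7$, Azuma's inequality gives
$$\mathrm P\Big(\Big|\sum_sX_s'\Big|>\varepsilon^2/2\Big)\le2e^{-c\varepsilon^4m}.$$
On $\{\sigma\le M\}$ we have $|\sum_sX_s|>\varepsilon^2$. Applying Markov's inequality to $\sum_s|X_s-X_s'|$, we see that $\mathrm P(\sigma\le M)$ is negligible. Finally, $F_\sigma\le2m^2$, so
$$\mathbb E(|F_M-1|-\varepsilon^2)_+\le\mathbb E\big[(F_M+1)\mathbf 1_{\{\sigma\le M\}}\big]=\mathbb E\big[(F_\sigma+1)\mathbf 1_{\{\sigma\le M\}}\big]\le(2m^2+1)\,\mathrm P(\sigma\le M).$$
This is negligible. ∎

**Proof of Lemma 12.** Start from $f/b'$. Scale each row with sum above $1$ down to sum $1$, and then do the same for the columns. This removes mass at most $\Delta$. The remaining mass is at least
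$$(1-\varepsilon^2)\,b^2/b'-2\Delta\ge2b-b'-2\Delta,$$
because $(b'-b)^2\ge\varepsilon^2b^2$.

A square matrix with all row and column sums at most $1$ is dominated by a doubly stochastic one. So we can add mass at most $2\Delta$, keep all these sums at most $1$, and reach a total mass $\Sigma\ge2b-b'$.

Now add $b'-b$ rows and columns. Spread the deficit of each old row evenly over the new columns, and the deficit of each old column evenly over the new rows. Each new row or column receives $(b-\Sigma)/(b'-b)\le1$. A constant in the new corner block completes the matrix. ∎

**Proof of Proposition 7.** We analyse the algorithm of Section 5.3. In parts 1 to 4, the phase is fixed.

*1. The actual law.* Condition on the clock $a$ and on what happened at earlier clock values. We claim that, for a point with clock $a$, the tuple $(c,t_i,\omega)$ at stage $i$ is uniform subject to this clock.

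This is true for $i=1$. If it holds at stage $i$, then $(c,v_i,\omega)$ is uniform because $\Pi_{c,\omega}$ is doubly stochastic. This tuple is a relabelling of the tuple at stage $i+1$, which proves the claim. Consequently the actual outcome has density $b'\Pi_{c,\omega}(e)$ on $\{e\in[b]^2\}$.

*2. The ideal law.* Fix $c$, $e$ and $a$. Average $f_{c,e}$ over $y_M,y_{M-1},\dots,y_{s+1}$, and then over $z_1,z_2,\dots,z_{s-1}$, in this order. Each time, the variable occurs in only one remaining factor, and that factor averages to $1$. What remains is $w_{c,e,s}$.

In particular $f_{c,e}$ has mean $1$, so the ideal law is well defined. Moreover, an ideal outcome lies in a given compatible test of layer $s$ and weight $W$ with probability $W\mu m^{s-1}$. An epoch of this test contains $Pm^{-s}$ points on average. So the test receives a Poisson number of hits with conditional mean $W(\ln2)/m$ in that epoch. Thus negative tests are never hit, and positive tests follow the process of Lemma 9.

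*3. The cost is evenly spread.* A *bundle* is a maximal set of tests that differ only in $y_s$. It consists of $h^{2m}$ disjoint tests. At each clock value, their numbers of hits are conditionally independent Poisson variables, and the mean for each test depends only on its own earlier hits. Hence the histories of the tests in a bundle are independent.

Define the cost of a test as $m^{-1}\sum_a\psi(W_a)\in[0,m^2]$, where $W_a$ is its weight in epoch $a$. It equals $1$ for a negative test. For a positive test, its mean is at most $1+o(1)$ by Lemma 9.

Call a run *good* if every bundle has average cost at most $1+\varepsilon/4$. There are $e^{O(m^{10})}$ bundles. By Hoeffding's inequality, each violates this condition with probability at most $\exp(-c\varepsilon^2h^{2m}/m^4)$. So the run is good except with negligible probability.

*4. Few points are discarded.* Fix a complete good run. It defines deterministic functions $w_{c,e,s}$ for all clock values. They depend on the clock only through $a_{\le s}$, because weights are frozen during epochs. The marked values of $y_s$ form a bundle, so for large $m$
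$$\mathbb E_{y_s,a_s}\psi(w_{c,e,s})\le(1+\varepsilon/4)/h+\delta^2\le(1+\varepsilon/3)/h .$$

Lemma 11 therefore applies to a fresh uniform address $\omega$, for every core and for every row or column $E$ of $[b]^2$. Let $\Delta_{c,\omega}$ be the quantity in Lemma 12. Then $\mathbb E_\omega\Delta_{c,\omega}/b$ is negligible, uniformly over cores and good runs.

Let $D_i(a)$ be the total variation distance between the actual and ideal laws of stage $i$ at clock $a$. By part 1 and Lemma 12,
$$m^{-M}\sum_aD_i(a)\le\mathbb E_{c,\omega}\,\frac1{b'^2}\sum_{e\in[b]^2}\big|b'\Pi_{c,\omega}(e)-f_{c,e}(\omega)\big|\le\frac3{b'}\,\mathbb E_{c,\omega}\Delta_{c,\omega}.$$
So the left side is negligible on good runs. It is at most $1$ on all runs.

We now average over runs. The quantity $D_i(a)$ is determined before clock $a$ is processed. Hence the expected number of mismatches at stage $i$ is $P\,\mathbb E[m^{-M}\sum_aD_i(a)]$. Summing over the $rI$ pairs of phase and stage, the expected number of discarded points is a negligible multiple of $P$.

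*5. Property (a).* No retained point lies in a negative test. Call a positive test *missed* if it contains no retained point. Such a test was either never hit or hit by a discarded point.

A point hits at most $rIM$ tests, and $|\mathcal T|/P$ is bounded by a polynomial in $m$. By Lemma 9 and part 4, the expected number of missed tests is $o(P)$, uniformly in $\mathcal T_+$. So there is a run in which the retained points and the missed tests number at most $(1+o(1))P$ in total.

Use the query "$T\ni x$" for each retained point $x$. For each missed test $T_0$, use the query "$T\supset T_0$", which selects only $T_0$. The union of these selections is $\mathcal T_+$.

*6. Property (b).* The *deadline* of a test is the pair (right endpoint in time, stage). Deadlines are ordered lexicographically. We need the following fact.

> Let $T_0$ be a test of phase $j$. Suppose that a test $T$ starts before $T_0$ ends, and contains $T_0$ in every space coordinate other than $j+1$. Then the deadline of $T$ is at most that of $T_0$.

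To see this, note that a test of phase $j+1$ fixes more than the $Z$-part of $x_{j+2}$. A test of phase $j'\notin\{j,j+1\}$ fixes more than the $Z$-part of $x_{j'}$. In those coordinates $T_0$ fixes at most the $Z$-part, so $T$ must have phase $j$. Containment in coordinate $j$ shows that the stage of $T$ is at most that of $T_0$. The time interval of $T$ is therefore inside that of $T_0$ or disjoint from it. Since $T$ starts before $T_0$ ends, it ends no later than $T_0$. This proves the fact.

We form a list from three kinds of one-sided queries, each with a sorting key.

- A retained point $x$ has key $(x_0,\infty)$ and sign $+$. It selects the tests that start at or before $x_0$ and contain $x$ in space.
- A missed test $T_0$ has a *repair*, with its deadline as key and sign $+$. It selects the tests that start before $T_0$ ends and contain $T_0$ in space.
- Every test $T_0$ has a *stopper*, with its deadline as key and sign $-$. It selects the tests that satisfy the hypothesis of the fact above.

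Sort the queries by key, with repairs before stoppers in case of a tie. The stopper of a test of phase $j$ does not depend on the $Z$-part of $x_{j+1}$. So there are at most $|\mathcal T|/|\mathcal Z|^M=o(P)$ distinct stoppers, and we list each once.

Now fix a test $T$. It is selected by its own stopper, and by no stopper with a smaller key. A point query that precedes this stopper selects $T$ exactly when the point lies in $T$.

Suppose that the repair of $T_0$ precedes this stopper and selects $T$. By the fact, the two deadlines coincide. Then $T\supset T_0$, and so $T=T_0$.

Hence the first query selecting $T$ has sign $+$ exactly when $T$ contains a retained point or is missed. This happens exactly when $T\in\mathcal T_+$.

*7. All large $p$.* For large $m$, we have proved (a) and (b) with at most $p_m:=\lceil(1+\varepsilon)P\rceil$ queries. Given a large $p$, take the largest $m$ with $p_m\le\varepsilon p$. Since $\log p_m\sim m^{10}$, we have $\log p_m\sim\log p$.

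Place $\lfloor p/p_m\rfloor$ copies of $\mathcal T$ one after another in time. Take the union of their queries for (a), and concatenate their lists for (b). By (3), the number of boxes is at least $(1-O(\varepsilon))\,rp\log p$. It remains to choose $\varepsilon$ small in terms of $\eta$. ∎

**Proof of Theorem 2.** *Upper bound.* Suppose that $N\le p\log^2p$ points are pseudo-shattered. On a cell holding $n$ of them, affine functions produce at most $(n+1)^{d+1}$ patterns, by Sauer's lemma. A fixed partition therefore produces at most
$$\big(1+N/(p+1)\big)^{(d+1)(p+1)}=2^{O(p\log\log p)}$$
patterns. Proposition 6 now gives $N\le r_dH(\mathcal S)+O(p\log\log p)$. For large $p$ this is less than $\lfloor p\log^2p\rfloor$, so no larger set is pseudo-shattered either.

*Lower bound.* Take $S\in\mathcal S$ with $H(S)=H(\mathcal S)$, and put $r=r_d\ge3$. We have $2r+1\le d$. By Proposition 7(b) and Lemma 8, for every $\ell\ge1$ there is a set of at least $(r-\eta)\ell\log\ell-C_\eta\ell$ points in $\mathbb R^d$ that is shattered by signed lists of at most $\ell$ half-spaces. For small $\ell$ this set may be empty. Only finitely many half-spaces are needed, and all have the form given in Lemma 8.

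Call a node a *router* if its light child has at least $\log p$ leaves. Both of its children then have that many leaves, so there are at most $(p+1)/\log p$ routers. Keep the heavy path of the root and the heavy paths that start at the light child of a router. For a kept path $\gamma$, let $\ell_\gamma'$ be the number of its nodes that are not routers.

We build a shattered set for each kept path, from the bottom up. Start with the set for lists of length $\ell'_\gamma$. For each router on $\gamma$, take the set already built for its light subtree and translate it far along the positive first axis. Put these translates in disjoint slabs, farther out for earlier routers, and outside all half-spaces used by the lists.

Given a labelling, each router cuts off its own translate by a threshold on the first coordinate and passes it to its light subtree. The other nodes run the list. Each sends the selected points to its light child, all of whose leaves carry the sign of the query. Surplus nodes select nothing. So the combined set is shattered, and
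$$\operatorname{VC}(\mathcal B(\mathcal S))\ge(r-\eta)\sum_{\gamma\text{ kept}}\ell_\gamma'\log\ell_\gamma'-C_\eta p,$$
where $0\log0=0$.

Replacing $\ell'_\gamma$ by $\ell_\gamma$ changes the sum by at most $\log(ep)$ per router, hence by $O(p)$. A path that is not kept has $\ell_\gamma<\log p$. These paths therefore contribute at most $p\log\log p$ to the sum in (5). The lower bound now follows from (5). ∎

**Proof of Theorem 1.** Apply Theorem 2 to the family of all shapes, for which $H(\mathcal S)=\log p!=p\log p-O(p)$. Then let $\eta\to0$. ∎

**Proof of Corollary 3.** By Theorem 2, it suffices to show that $H(\mathcal S)=L+O(p)$ with the stated probability.

There are at most $4^p$ shapes. By (1) and a union bound, $H(\mathcal S)>\log k+4p$ has probability at most $4^{-p}$. Also $H(\mathcal S)\le p\log p$ always.

The lower estimate is trivial if $k<p$. Otherwise, take the largest $\ell\le p$ with $Q:=p(p-1)\cdots(p-\ell+1)\le k/p$. By (1), with probability $1/Q$ the first $\ell$ nodes of the rightmost branch all have a leaf as left child. Such a shape has $H\ge\log Q$. One occurs among the $k$ candidates with probability at least $1-e^{-k/Q}\ge1-e^{-p}$. By maximality of $\ell$, either $Q=p!$ or $Q>k/p^2$. In both cases $\log Q\ge L-O(p)$. ∎

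**Proof of Theorem 4.** Taking complements, it suffices to treat unions. The lower bound follows from Proposition 7(a) and Lemma 8 with $r=\lfloor d/2\rfloor-1\ge3$.

For the upper bound, suppose that $N\le p\log^2p$ points are shattered. They have at most $(N+1)^{d+1}$ traces. By a union bound, at least half of all subsets contain no trace of size greater than $j=\lceil(d+1)\log(N+1)\rceil$.

Each of these subsets must be a union of at most $p$ traces of size at most $j$. By (2), there are at most $A=p^{\lfloor d/2\rfloor}(\log p)^{C}$ such traces. Therefore $2^{N-1}\le(eA/p)^p$, which gives
$$N\le(\lfloor d/2\rfloor-1)\,p\log p+O(p\log\log p).$$
As in the proof of Theorem 2, this also excludes larger shattered sets. ∎

## 7 Conclusion

We determined the leading term of the capacity of oblique trees in every fixed dimension $d\ge7$, and of convex cells in every fixed dimension $d\ge8$. For arbitrary hyperplanes, the linear estimate used in the analysis of best-scored forests must be replaced by $\lfloor(d-1)/2\rfloor\,p\log_2p$, and this constant cannot be lowered. For a given shape, the same constant multiplies the information content of that shape under purely random growth.

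Our upper bound for trees holds in all dimensions, but the construction needs three space coordinates. We have therefore not determined the constant for trees with $3\le d\le6$, or for convex cells with $4\le d\le7$.
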